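# A SHORT PROOF OF ε-ALMOST C-STATIONARITY FOR RELAXED AND REGULARIZED COMPLEMENTARITY CONSTRAINTS IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking-type control problem for the elliptic obstacle problem is considered, without control constraints and on a smooth bounded domain of dimension at most three. Hintermüller and Kopacka approximated it by relaxing the complementarity condition and penalizing the state constraint. For suitably coupled parameters they proved that $L^2$-bounded stationary points of the approximations accumulate at an ε-almost C-stationary point. A short proof of this theorem is given, based on one elementary lemma and compactness. The proof also shows that the limit is almost C-stationary. Under the same coupling of the parameters, a further brief argument removes the boundedness assumption, with the slack variables then converging in $H^{-1}$.

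*2020 Mathematics Subject Classification.* 49K20, 49J40, 90C33.

*Key words and phrases.* Obstacle problem, MPCC, relaxation, Moreau-Yosida regularization, C-stationarity.

## 1. Introduction

Control problems for variational inequalities violate the usual constraint qualifications, and their optimality conditions are often obtained by approximation; see [3, 11] for classical results and [7] for a comparison of the resulting systems. One approach replaces the variational inequality by a semilinear equation [1, 2, 13]. Another treats the slack variable as an additional control and either relaxes [4, 14] or penalizes [9] the complementarity condition. In both cases an algorithm typically returns only stationary points of the subproblems, so one needs to know what these converge to.

Hintermüller and Kopacka [8] answered this question for a method of the second kind. In the system
$$\mathcal Ay=u+\xi+f,\qquad y\ge0,\qquad \xi\ge0,\qquad (y,\xi)=0$$
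they replace the last equation by $(y,\xi)\le\alpha$, penalize $y\ge0$ with a parameter $\gamma$, and add $\frac\kappa2\|\xi\|^2$ to the cost. Their main result [8, Theorem 4.6] assumes that $\gamma\to\infty$, $\alpha\to0$, and that $(\alpha\sqrt\gamma)^{-1}$ and $\kappa\sqrt\gamma$ stay bounded. It states that stationary points with $(u,\xi)$ bounded in $L^2\times L^2$ have a subsequence converging to an ε-almost C-stationary point. The other works cited above concern different approximations or minimizers, and we know of no other proof of this theorem.

The proof in [8] establishes the complementarity conditions one at a time. It splits the domain into several level sets, distinguishes whether the multiplier $r$ of the relaxed constraint is bounded, uses the continuity of the positive part in $H^1_0$, and extracts almost everywhere convergent subsequences in order to apply Egorov's theorem. Our aim is to show that none of these steps is needed. We rely on two observations.

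First, the energy estimate for the adjoint state contains the term $r^2\alpha$ with a favorable sign. This term is discarded in [8]. Keeping it gives $r\alpha=O(\sqrt\alpha)$ at once. Secondly, if $\lambda_\gamma$ denotes the penalty multiplier, then
$$\int_\Omega(\lambda_\gamma+r_\gamma\xi_\gamma)\,|y_\gamma|\,dx\to0. \tag{1.1}$$
This can be proved before any subsequence is chosen, and it yields the orthogonality and support conditions for both limiting multipliers. In particular it yields almost C-stationarity, for which [8, Lemma 4.9] requires an additional hypothesis.

Several ingredients are not new. From [8] we take the tests of the adjoint equation with the state and the adjoint state, the lower semicontinuity argument for the sign condition, and the use of test functions with compact support in the inactive set. Testing the state equation with the constraint violation is standard for penalty methods; see, e.g., [2, Lemmas 2.12 and 2.15]. Localizing the multiplier by uniform convergence of the states, or by testing with multiples of the state, is also familiar from that setting. No result of [8] is used in our proofs.

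Section 2 fixes the setting. Section 3.1 recalls the optimality systems, and section 3.2 contains the theorem and its complete proof. In section 3.3, which is not needed for the theorem of [8], we remove the boundedness assumption.

## 2. Problem formulation

We work in the setting of [8]. The set $\Omega\subset\mathbb R^n$, $n\le3$, is open and bounded with smooth boundary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. Further, $v^\pm:=\max(0,\pm v)$. The operator $\mathcal A:H^1_0(\Omega)\to H^{-1}(\Omega)$ is given by
$$\langle\mathcal Av,w\rangle=a(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jv\,\partial_iw+\sum_ib_i\,\partial_iv\,w+cvw\Big)dx,$$
where $a_{ij}\in C^{0,1}(\bar\Omega)$, $b_i,c\in L^\infty(\Omega)$ and $c\ge0$. The form need not be symmetric. It is assumed to be coercive, that is, $a(v,v)\ge C_c\|v\|_{H^1_0}^2$ for some $C_c>0$ and all $v\in H^1_0(\Omega)$.

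We use two textbook facts. If $v\in H^1_0(\Omega)$, then $v^\pm\in H^1_0(\Omega)$ and $a(v,v^-)=-a(v^-,v^-)$; see [6, Lemma 7.6]. If in addition $\mathcal Av\in L^2(\Omega)$, then
$$v\in\mathcal X:=H^2(\Omega)\cap H^1_0(\Omega),\qquad\|v\|_{H^2}\le C\|\mathcal Av\|, \tag{2.1}$$
by [6, Theorem 8.12] and coercivity. Since $n\le3$, the space $\mathcal X$ embeds compactly into $H^1_0(\Omega)$ and into $C(\bar\Omega)$. Its elements are identified with their continuous representatives.

Given $y_d,f\in L^2(\Omega)$ and $\nu>0$, the control problem $(\mathcal P)$ reads
$$\begin{aligned}&\min\ J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over }y\in H^1_0(\Omega),\ u,\xi\in L^2(\Omega),\\&\text{s.t. }\ \mathcal Ay=u+\xi+f,\quad y\ge0,\quad\xi\ge0,\quad(y,\xi)=0.\end{aligned}$$
Fix $\bar\lambda\in L^2(\Omega)$ with $\bar\lambda\ge0$. For $\alpha,\gamma,\kappa>0$ the relaxed-regularized problem $(\mathcal P_{\alpha,\gamma})$ is
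$$\begin{aligned}&\min\ J(y,u)+\tfrac\kappa2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2\quad\text{over }y\in H^1_0(\Omega),\ u,\xi\in L^2(\Omega),\\&\text{s.t. }\ \mathcal Ay=u+\xi+f,\quad\xi\ge0,\quad(y,\xi)\le\alpha.\end{aligned}$$
Pointwise relations are understood almost everywhere, and $C$ denotes a generic constant independent of $\gamma$.

## 3. Stationary points

### 3.1. Optimality systems

The following notions are those of [8, Definitions 4.2 and 4.3].

**Definition 3.1.** *Let $(y,u,\xi)\in\mathcal X\times L^2(\Omega)\times L^2(\Omega)$ and $(p,\lambda)\in H^1_0(\Omega)\times H^{-1}(\Omega)$ satisfy*
$$\mathcal A^*p+y-y_d=\lambda,\qquad p=\nu u,\qquad\mathcal Ay=u+\xi+f, \tag{3.1a}$$
$$y\ge0,\qquad\xi\ge0,\qquad(y,\xi)=0, \tag{3.1b}$$
$$p=0\ \text{ a.e. in }\{\xi>0\}, \tag{3.1c}$$
$$\langle\lambda,p\rangle\le0,\qquad\langle\lambda,y\rangle=0, \tag{3.1d}$$
*and let $\Omega^+$ be the open set $\{y>0\}$. The point $(y,u,\xi)$ is called*

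(i) ε-almost C-stationary, *if for each $\varepsilon>0$ there is a set $E_\varepsilon\subset\Omega^+$ with $\operatorname{meas}(\Omega^+\setminus E_\varepsilon)\le\varepsilon$ such that $\langle\lambda,\phi\rangle=0$ whenever $\phi\in H^1_0(\Omega)$ vanishes a.e. outside $E_\varepsilon$;*

(ii) almost C-stationary, *if $\langle\lambda,\phi\rangle=0$ whenever $\phi\in H^1_0(\Omega)$ vanishes a.e. outside $\Omega^+$ and $\phi|_{\Omega^+}\in H^1_0(\Omega^+)$.*

Both (i) and (ii) follow from
$$\langle\lambda,\phi\rangle=0\qquad\forall\phi\in C_c^\infty(\Omega^+). \tag{3.2}$$
For (ii) this holds by density. For (i) choose $E_\varepsilon\subset\Omega^+$ compact. A function in $H^1_0(\Omega)$ vanishing outside $E_\varepsilon$ is the $H^1$-limit of its mollifications, and these eventually belong to $C_c^\infty(\Omega^+)$.

A *stationary point* of $(\mathcal P_{\alpha,\gamma})$ is a triple $(y,u,\xi)\in H^1_0(\Omega)\times L^2(\Omega)\times L^2(\Omega)$ which, with multipliers $(p,r,\mu)\in H^1_0(\Omega)\times\mathbb R\times L^2(\Omega)$, solves the first order system [8, (4.8)]:
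$$\mathcal A^*p+y-y_d=(\bar\lambda-\gamma y)^+-r\xi, \tag{3.3a}$$
$$p=\nu u, \tag{3.3b}$$
$$p=\kappa\xi+ry-\mu,\qquad\xi\ge0,\quad\mu\ge0,\quad(\xi,\mu)=0, \tag{3.3c}$$
$$(y,\xi)\le\alpha,\qquad r\ge0,\qquad r(y,\xi)=r\alpha, \tag{3.3d}$$
$$\mathcal Ay=u+\xi+f. \tag{3.3e}$$

### 3.2. ε-almost C-stationarity

From now on $\gamma\ge1$ runs through a sequence tending to infinity, and $\alpha_\gamma,\kappa_\gamma>0$ satisfy
$$\alpha_\gamma\to0,\qquad\alpha_\gamma\gamma\to\infty,\qquad\kappa_\gamma\sqrt\gamma\le C. \tag{3.4}$$
For each $\gamma$ let $(y_\gamma,u_\gamma,\xi_\gamma,p_\gamma,r_\gamma,\mu_\gamma)$ solve (3.3) with $\alpha=\alpha_\gamma$ and $\kappa=\kappa_\gamma$. We set
$$\lambda_\gamma:=(\bar\lambda-\gamma y_\gamma)^+,\qquad\sigma_\gamma:=\lambda_\gamma-r_\gamma\xi_\gamma.$$

**Theorem 3.2.** *Assume (3.4), and let $\{\xi_\gamma\}$ be bounded in $L^2(\Omega)$. Then, along a subsequence,*
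$$y_\gamma\to\tilde y,\quad u_\gamma\rightharpoonup\tilde u,\quad p_\gamma\rightharpoonup\tilde p\ \text{ in }H^1_0(\Omega),\qquad\xi_\gamma\rightharpoonup\tilde\xi\ \text{ in }L^2(\Omega),\qquad\sigma_\gamma\rightharpoonup\tilde\lambda\ \text{ in }H^{-1}(\Omega).$$
*The point $(\tilde y,\tilde u,\tilde\xi)\in\mathcal X\times H^1_0(\Omega)\times L^2(\Omega)$ is ε-almost C-stationary and almost C-stationary for $(\mathcal P)$, with multipliers $(\tilde p,\tilde\lambda)$.*

*Remark 3.3.* Theorem 3.2 contains [8, Theorem 4.6], because the hypothesis $(\alpha_\gamma\sqrt\gamma)^{-1}\le C$ made there implies $\alpha_\gamma\gamma\to\infty$. The bound on $\{u_\gamma\}$ assumed there turns out to be automatic.

All estimates are collected in one lemma, which does not use the bound on $\{\xi_\gamma\}$.

**Lemma 3.4.** *If (3.4) holds, then:*

(i) *$\{p_\gamma\}$ is bounded in $H^1_0(\Omega)$, $\{\sigma_\gamma\}$ is bounded in $H^{-1}(\Omega)$, and $y_\gamma^-\to0$ in $H^1_0(\Omega)$;*

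(ii) *$(\lambda_\gamma+r_\gamma\xi_\gamma,|y_\gamma|)\to0$;*

(iii) *$\limsup_{\gamma\to\infty}(\sigma_\gamma,p_\gamma)\le0$.*

*Proof.* We omit the index $\gamma$ and put $m:=\|\lambda\|/\sqrt\gamma$. The definition of $\lambda$ gives, pointwise,
$$\gamma y^-\le\lambda\le\bar\lambda+\gamma y^-,\qquad\gamma\lambda y=\lambda\bar\lambda-\lambda^2\le\tfrac12(\bar\lambda^2-\lambda^2).$$
Hence
$$\|y^-\|\le m/\sqrt\gamma,\qquad(\lambda,y)+\tfrac12m^2\le C/\gamma. \tag{3.5}$$
Since $\xi\mu=0$, conditions (3.3c) and (3.3d) give
$$p\le\kappa\xi+ry,\qquad\xi p=\kappa\xi^2+r\xi y,\qquad(\xi,p)=\kappa\|\xi\|^2+r\alpha. \tag{3.6}$$

*Step 1.* Test (3.3a) with $y$ and (3.3e) with $p=\nu u$. Equating the two expressions for $a(y,p)$ and using (3.6), we get
$$\|y\|^2+\nu\|u\|^2+\kappa\|\xi\|^2+2r\alpha-(\lambda,y)=(y_d,y)-\nu(f,u).$$
By (3.5) and Young's inequality,
$$\|y\|^2+\|u\|^2+\kappa\|\xi\|^2+r\alpha+m^2\le C. \tag{3.7}$$

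*Step 2.* Testing (3.3e) with $y^-$ gives
$$C_c\|y^-\|_{H^1_0}^2+(\xi,y^-)\le-(u+f,y^-)\le Cm/\sqrt\gamma. \tag{3.8}$$
Both terms on the left are nonnegative. In particular, $y^-\to0$ in $H^1_0(\Omega)$.

*Step 3.* As $\lambda\ge0$, relations (3.4)–(3.8) imply
$$\begin{aligned}(\lambda,p)&\le\kappa(\lambda,\xi)+r(\lambda,y)\\&\le\kappa(\bar\lambda,\xi)+\kappa\gamma(\xi,y^-)+C\frac r\gamma\ \le\ C\Big(\sqrt\kappa+m+\frac1{\alpha\gamma}\Big).\end{aligned} \tag{3.9}$$
The right-hand side is bounded. Testing (3.3a) with $p=\nu u$ therefore yields
$$a(p,p)+r(\xi,p)=(\lambda,p)+\nu(y_d-y,u)\le C. \tag{3.10}$$
By (3.6) we have $r(\xi,p)\ge r^2\alpha$. Thus $p$ is bounded in $H^1_0(\Omega)$, and (3.3a) bounds $\sigma$ in $H^{-1}(\Omega)$. This proves (i). Moreover $r\le C/\sqrt\alpha$, so that by (3.8)
$$r\alpha\le C\sqrt\alpha\to0,\qquad r(\xi,y^-)\le C/\sqrt{\alpha\gamma}\to0. \tag{3.11}$$

*Step 4.* Writing $|y|=y+2y^-$ and $\lambda+r\xi=\sigma+2r\xi$, we obtain from (3.3d) and (3.5)
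$$(\lambda+r\xi,|y|)+\tfrac12m^2\le C/\gamma+r\alpha+2(\sigma,y^-)+4r(\xi,y^-).$$
The right-hand side tends to zero by (i) and (3.11). This proves (ii) and shows that $m\to0$. Since $(\sigma,p)\le(\lambda,p)$ by (3.6), assertion (iii) now follows from (3.9). □

*Proof of Theorem 3.2.* By Lemma 3.4 (i) and (3.3b), $\{u_\gamma\}$ is bounded in $H^1_0(\Omega)$. By (3.3e) and (2.1), $\{y_\gamma\}$ is bounded in $\mathcal X$. Hence there is a subsequence with the stated convergence properties, along which also $y_\gamma\to\tilde y\in\mathcal X$ uniformly and $p_\gamma\to\tilde p$ in $L^2(\Omega)$.

The linear equations (3.1a) hold in the limit. So does (3.1b), because $y_\gamma^-\to0$, $\xi_\gamma\ge0$ and $(y_\gamma,\xi_\gamma)\le\alpha_\gamma$. From (3.6) and Lemma 3.4 (ii) we get
$$(\tilde\xi,|\tilde p|)=\lim\,(\xi_\gamma,|p_\gamma|)\le\lim\big(\kappa_\gamma\|\xi_\gamma\|^2+r_\gamma(\xi_\gamma,|y_\gamma|)\big)=0, \tag{3.12}$$
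which is (3.1c). The function $v\mapsto a(v,v)$ is convex and continuous, hence weakly lower semicontinuous. Lemma 3.4 (iii) and (ii) therefore give (3.1d):
$$\begin{aligned}\langle\tilde\lambda,\tilde p\rangle&=a(\tilde p,\tilde p)+(\tilde y-y_d,\tilde p)\le\liminf\,(\sigma_\gamma,p_\gamma)\le0,\\\langle\tilde\lambda,\tilde y\rangle&=\lim\,(\sigma_\gamma,y_\gamma)=0.\end{aligned} \tag{3.13}$$
Finally let $\phi\in C_c^\infty(\{\tilde y>0\})$. By uniform convergence there is a constant $C_\phi$ with $|\phi|\le C_\phi|y_\gamma|$ for all large $\gamma$. Consequently
$$|\langle\tilde\lambda,\phi\rangle|=\lim|(\sigma_\gamma,\phi)|\le C_\phi\lim\,(\lambda_\gamma+r_\gamma\xi_\gamma,|y_\gamma|)=0.$$
This is (3.2), and the theorem is proved. □

### 3.3. From bounded to arbitrary slack variables

As noted in [8, Remark 4.7], an $L^2$-bound on $\{\xi_\gamma\}$ is more than the convergence theory there provides, even for global solutions. Since Lemma 3.4 holds without this bound, only the passage to the limit has to be adapted.

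We need one more classical result, the Lewy-Stampacchia inequality [15, Theorem 4.32]; see also [12, Theorem 2.7]. Let $K:=\{v\in H^1_0(\Omega):v\ge0\}$ and $g\in L^2(\Omega)$. If $y\in K$ satisfies $a(y,v-y)\ge(g,v-y)$ for all $v\in K$, then $0\le\mathcal Ay-g\le g^-$. In particular $y\in\mathcal X$ by (2.1).

**Theorem 3.5.** *Assume only (3.4). Then the conclusions of Theorem 3.2 remain valid, with $\xi_\gamma\rightharpoonup\tilde\xi$ in $L^2(\Omega)$ replaced by $\xi_\gamma\to\tilde\xi$ in $H^{-1}(\Omega)$.*

*Proof.* By (3.3c)–(3.3e),
$$a(y_\gamma,y_\gamma-v)\le(u_\gamma+f,y_\gamma-v)+\alpha_\gamma\qquad\forall v\in K. \tag{3.14}$$
The choice $v=0$ bounds $\{y_\gamma\}$ in $H^1_0(\Omega)$. By Lemma 3.4 (i) we may pass to weak limits $\tilde y\in K$, $\tilde u$, $\tilde p$, $\tilde\lambda$. The choice $v=\tilde y$ gives
$$C_c\|y_\gamma-\tilde y\|^2_{H^1_0}\le(u_\gamma+f,y_\gamma-\tilde y)+\alpha_\gamma-a(\tilde y,y_\gamma-\tilde y)\to0.$$
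Hence $\xi_\gamma\to\tilde\xi:=\mathcal A\tilde y-\tilde u-f$ in $H^{-1}(\Omega)$. Passing to the limit in (3.14), we see that $\tilde y$ solves the obstacle problem with $g=\tilde u+f$. Thus $\tilde y\in\mathcal X$, $\tilde\xi\in L^2(\Omega)$, and (3.1a) and (3.1b) hold. The argument (3.13) for (3.1d) is unchanged.

Next we show that $\kappa_\gamma\|\xi_\gamma\|^2\to0$. By (3.3c),
$$v_\gamma:=\frac{\kappa_\gamma\xi_\gamma}{1+r_\gamma}=\frac{(p_\gamma-r_\gamma y_\gamma)^+}{1+r_\gamma}.$$
This sequence is bounded in $H^1_0(\Omega)$ and, by (3.7), tends to zero in $L^2(\Omega)$. So $v_\gamma\rightharpoonup0$ in $H^1_0(\Omega)$ and $(\xi_\gamma,v_\gamma)\to0$. By (3.6), (3.7) and (3.10), the quantity $(1+r_\gamma)\kappa_\gamma\|\xi_\gamma\|^2$ is bounded. Therefore
$$\big(\kappa_\gamma\|\xi_\gamma\|^2\big)^2=(1+r_\gamma)\,\kappa_\gamma\|\xi_\gamma\|^2\,(\xi_\gamma,v_\gamma)\to0.$$
The sequence $\{|p_\gamma|\}$ is bounded in $H^1_0(\Omega)$ and converges to $|\tilde p|$ in $L^2(\Omega)$, hence weakly in $H^1_0(\Omega)$. Thus (3.12) remains valid and gives (3.1c).

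It remains to prove (3.2). For $\phi\in C_c^\infty(\{\tilde y>0\})$ let $\psi:=\phi/\tilde y$, extended by zero. Since $\tilde y\in\mathcal X\subset W^{1,6}(\Omega)\cap C(\bar\Omega)$, we have $\psi\in W^{1,6}(\Omega)\cap L^\infty(\Omega)$. Multiplication by $\psi$ is continuous on $H^1_0(\Omega)$, because $\|v\nabla\psi\|\le\|v\|_{L^3}\|\nabla\psi\|_{L^6}$. Hence $\psi y_\gamma\to\phi$ in $H^1_0(\Omega)$, and Lemma 3.4 (ii) gives
$$\langle\tilde\lambda,\phi\rangle=\lim\,(\sigma_\gamma,\psi y_\gamma)=0.\qquad\square$$

*Remark 3.6.* Neither theorem asserts strong stationarity, or C-stationarity in the sense of [8, Definition 4.1]. The latter requires $\langle\tilde\lambda,\phi\rangle=0$ for every $\phi\in H^1_0(\Omega)$ that merely vanishes a.e. outside $\{\tilde y>0\}$. For the distinction between "almost everywhere" and "quasi-everywhere" in such conditions see [5, 7], and for the function spaces involved see [10].
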